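# Exactly minimax denoising over the classical smoothness classes by vertical blocks of wavelet coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct one wavelet estimator whose maximal quadratic risk is asymptotically equal to the minimax risk, constant included, over Hölder, $L_p$-Sobolev, bounded variation and Besov balls with their intrinsic seminorms, and over Besov and Triebel–Lizorkin bodies. The smoothness is restricted only by the regularity of the wavelet and by compact embedding in $L_2$. The estimator cuts the tree of coefficients into small subtrees, groups those that look alike, and averages within each group. For the intrinsic balls we also prove that the minimax constant exists. Finally, we show that the tree is needed. No level-by-level estimator attains Pinsker's constant, and term-by-term rules, which are exactly minimax over Besov bodies, fail to be so over a wide range of Triebel–Lizorkin bodies.

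**AMS 2000 subject classifications:** 62G05, 62G20, 62C20, 62C12, 42C40.

**Keywords and phrases:** adaptive estimation, compound decision, exact minimax constant, mutual information, oracle inequality, tree structure, wavelet estimators.

## 1. Introduction

Large wavelet coefficients tend to persist from one scale to the next. Many denoising methods exploit this, among them dyadic CART (Donoho [10]), hidden Markov trees (Crouse et al. [8]) and the Hard Tree rule (Autin [2]).

Autin, Freyermuth and von Sachs [3] asked how best to use this information. They considered rules that keep or kill a *vertical block* of coefficients according to its $\ell_p$-mean, and showed that at a common threshold the $\ell_\infty$ rule has the largest maxiset. In their experiments that rule still has 1.8 to 3.5 times the risk of the Tree-Oracle, and they conclude that the rule and its threshold should be optimized together. Constant factors of this kind are invisible to rates and to maxisets. Two questions therefore remain. What is the best treatment of a vertical block when constants count? And do vertical blocks achieve anything on ordinary smoothness classes that simpler rules cannot?

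Exact asymptotic minimaxity under quadratic loss is well understood for two kinds of classes. For ellipsoids it is due to Pinsker [18], and adaptation to Efromovich and Pinsker [13]. For Besov bodies, Donoho and Johnstone [12] showed that term-by-term rules are exactly minimax when $p\le q$. Zhang [23] removed this restriction and gave one estimator that is exactly minimax over all Besov bodies. In both settings, asymptotically least favourable priors have independent coordinates in the basis used by the estimator.

A Lipschitz ball, a ball of bounded variation, or the ball $\|f''\|_p\le1$ with $p\neq2$ does not fit this scheme. Wavelet norms control such classes only up to constants. For Triebel–Lizorkin bodies, whose norm couples the scales, [12] gives near-minimaxity. As far as we know, no explicit exactly minimax estimator was available for these classes, even with the class known. One can aggregate the minimax estimators of a prescribed list of classes (Nemirovski [17]), but this presupposes those estimators and is tied to the list.

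We answer both questions. We enlarge the family of vertical block rules to all measurable functions of a subtree of given depth, and we mimic the best member with leading constant one. We then prove that the resulting estimator is exactly minimax, among all estimators, over every class whose members can be cut into pieces and reassembled in any order, up to a small correction. All the classes above have this property. The main result is Theorem 5.1 with its Corollary 5.1. Theorem 5.2 gives the existence of the minimax constants, and Theorem 5.3 shows that Corollary 5.1 fails for every estimator that treats the scales separately.

Section 2 introduces the model and Section 3 the estimator. Section 4 recalls the exact minimax criterion. The results are stated in Section 5 and discussed in Section 6. The proofs are in Section 7.

## 2. Model and background

### 2.1. Wavelet setting and model

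Fix a compactly supported orthonormal scaling function and wavelet $\psi$, both of class $C^V$, where $\psi$ has $V\ge2$ vanishing moments. Functions on $[0,1]$ are extended periodically. In the periodized basis,
$$f=\alpha+\sum_{j\ge0}\sum_{k=0}^{2^j-1}\theta_{jk}\psi_{jk}.$$
We observe
$$\hat\alpha=\alpha+\epsilon\xi,\qquad Y_{jk}=\theta_{jk}+\epsilon\xi_{jk},$$
with independent standard Gaussian errors and a known noise level $\epsilon$. Below, $\xi$ also denotes standard white noise on whichever space is under discussion.

### 2.2. Vertical blocks and their oracle

For integers $n\ge1$ and $l\ge0$, write $\nu=n2^l$. For $0\le k<\nu$, let $\psi^n_{lk}$ be the periodization of $\nu^{1/2}\psi(\nu x-k)$. For fixed $n$ these functions are orthonormal. Their orthogonal complement $\mathcal V_n$ is spanned by $n$ scaling functions. Put $\theta^n_{lk}(f)=\langle f,\psi^n_{lk}\rangle$.

If $n=2^{j_0}$, then $\psi^n_{lk}=\psi_{j_0+l,k}$. The estimator uses only such $n$. Other values are needed for Theorem 5.2.

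The $i$-th *vertical block* consists of the indices with $\lfloor k2^{-l}\rfloor=i$. It is a binary tree attached to the *window* $[i/n,(i+1)/n)$. For a permutation $\pi$ of the windows and an array $x=(x_{lk})$, the array $\pi x$ is obtained by moving block $i$ to position $\pi(i)$.

**Definition 2.1.** Let $x_0,\dots,x_{n-1}\in\mathbb R^{2^m-1}$ be the blocks of $\theta^n(f)$, restricted to the levels $l<m$. The *ideal block risk* at noise level $\sigma$ is
$$\mathcal B_\sigma(f;n,m)=\inf_T\sum_{i=0}^{n-1}\mathbb E\|T(x_i+\sigma\xi)-x_i\|^2,$$
where $T$ ranges over all measurable maps of $\mathbb R^{2^m-1}$ into itself.

The oracle knows $f$, but must apply the same rule to every block. Unlike those of [3], the blocks have a fixed shape, and the rule need not be keep-or-kill.

## 3. The vertical block averaging estimator

Let $J\ge4$ and $m\ge1$ be integers. For an *offset* $a\in\{0,\dots,m-1\}$, split the levels $0,\dots,J-1$ into *bands* by starting a new band at level $0$ and at each level congruent to $a$ modulo $m$. A band with first level $j_0$ and depth $m'\le m$ consists of $2^{j_0}$ vertical blocks.

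**Definition 3.1.** Draw the offset uniformly and carry out the following steps in each band. All auxiliary variables are independent.

1. *Duplicate.* With $\zeta$ standard Gaussian, set $U=Y+\epsilon\zeta/m$ and $W=Y-m\epsilon\zeta$.
2. *Round.* For each position within a block, draw $\varrho$ with $\varrho^2\sim\chi^2_3$, $\varrho>0$, and $O$ uniform on $[0,1]$. In every block of $U$, round the entry at that position to the nearest point of the lattice $(2\epsilon\varrho/m)(\mathbb Z+O)$.
3. *Average.* Group the blocks whose rounded vectors coincide. Estimate each block by the mean of the blocks of $W$ over its group.

Estimate $\alpha$ by $\hat\alpha$ and the levels $j\ge J$ by zero. The estimator $\hat f$ is the expectation of the resulting function over the auxiliary variables.

Let $\mathcal B^*_\sigma(f)$ be the sum of $\mathcal B_\sigma(f;2^{j_0},m')$ over the bands, averaged over the offsets.

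**Proposition 3.1.** *Let $\sigma^2=(1+2m^{-2})\epsilon^2$. For every $f\in L_2$,*
$$\mathbb E\|\hat f-f\|_2^2\le\mathcal B^*_\sigma(f)+\sum_{j\ge J}\sum_k\theta_{jk}^2+m^22^{m+1}\epsilon^2\Big(\#\{(j,k):|\theta_{jk}|>J\epsilon\}+(4mJ)^{2^m}\Big).\tag{1}$$
*The same bound holds for a single draw of the auxiliary variables.*

From now on $\epsilon$ is small and
$$J=\lceil\log^2(1/\epsilon)\rceil,\qquad m=\lceil\sqrt{\log J}\,\rceil.$$
Thus $\hat f$ depends only on the data and on $\epsilon$.

**Remark 3.1.** Each ingredient has a history. Competing with the best common rule is Robbins' compound decision problem [19], which Weissman et al. [20] extended to sliding windows. Averaging similar patches is the principle of non-local means [4]. Step 1 is the duplication device of Nemirovski [17], and Ignatiadis et al. [16] regress one replicate on others for empirical Bayes estimation. Random lattices with exactly Gaussian rounding error appear in Wilson [21] and in Agustsson and Theis [1].

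## 4. Exact minimax approach

The minimax risk over a class $\mathcal F$ is
$$R_\epsilon(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_2^2,$$
where the infimum is over all estimators. An estimator is *exactly minimax* over $\mathcal F$ if its maximal risk is $(1+o(1))R_\epsilon(\mathcal F)$ as $\epsilon\to0$.

The minimax risk is nondecreasing in $\epsilon$. Call $\mathcal F$ *star-shaped* if $t\mathcal F\subseteq\mathcal F$ for $0\le t\le1$. For such a class,
$$R_{t\epsilon}(\mathcal F)\le R_{t\epsilon}(t\mathcal F)=t^2R_\epsilon(\mathcal F)\qquad(t\ge1).\tag{2}$$
For smoothness $s$, the effective dimension and the rate are
$$N_\epsilon=\epsilon^{-2/(1+2s)},\qquad v_\epsilon=N_\epsilon\epsilon^2=\epsilon^{4s/(1+2s)}.$$

## 5. Main results

### 5.1. Functional classes: definitions and examples

Throughout, $0<p\le\infty$ and $(1/p-1/2)_+<s<V$. All classes consist of functions of mean zero, which is no real restriction since the mean costs only $\epsilon^2$. The size of level $l$ of an array is measured by
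$$\beta_l(x)=\nu^{s+1/2}\Big(\nu^{-1}\sum_{k<\nu}|x_{lk}|^p\Big)^{1/p},\qquad\nu=n2^l,$$
with the usual convention for infinite exponents.

**Definition 5.1.** We consider three kinds of classes, with any radius $Q>0$.

**(a) Bodies.** Let $0<q\le\infty$. The *Besov body* is given by $\|(\beta_j(\theta))_{j\ge0}\|_{\ell_q}\le Q$, with $n=1$. For $p<\infty$, the *Triebel–Lizorkin body* is given by
$$\Big\|\Big(\sum_{j,k}\big(2^{j(s+1/2)}|\theta_{jk}|\big)^q\,\mathbf 1_{[k2^{-j},(k+1)2^{-j})}\Big)^{1/q}\Big\|_p\le Q.$$

**(b) Derivative classes.** Let $p\ge1$, and let $D^s$ be the Weyl derivative, with Fourier multiplier $(2\pi i\omega)^s$. For integer $s$ it is the usual derivative. The class is $\{f:D^sf\in\mathcal U\}$. Here $\mathcal U$ is any bounded star-shaped set of mean-zero functions in $L_p$ that contains, with each $u$, all functions with the same distribution as $u$. For $p=1$ we also allow the set of measures of total mass zero and total variation at most $Q$.

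This covers the *Sobolev balls* $\|D^sf\|_p\le Q$, the Lipschitz ball and the ball of *bounded variation*. It also covers constraints such as $-1\le f'\le5$.

**(c) Besov balls.** Let $p,q\ge1$, and let $d\ge0$ and $r\ge1$ be integers with $d<s<d+r\le V$. With $\omega_r(h,t)_p=\sup_{0<t'\le t}\|\Delta^r_{t'}h\|_p$, the class is given by
$$|f|:=\big\|t^{d-s}\omega_r(f^{(d)},t)_p\big\|_{L_q((0,\infty),dt/t)}\le Q.$$
The modulus may be replaced by $\|\Delta_t^rf^{(d)}\|_p$. This covers the Hölder, Zygmund, Nikolskii and Slobodeckij balls.

The next definition isolates what these classes have in common. For $0<\delta<1/4$, call an index $(l,k)$ *interior* if $\operatorname{dist}(k2^{-l},\mathbb Z)\ge\delta$. Let $\mathbf 1_\delta$ be the indicator of the interior indices.

**Definition 5.2.** A star-shaped class $\mathcal F$ is *local of order $s$* if, for some $p$ as above, the following conditions hold uniformly over all powers of two $n$.

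- **(L1)** There is $B\ge1$ such that $\beta_l(\theta^n(f))\le B$ for all $f\in\mathcal F$ and $l\ge0$.
- **(L2)** For each $\delta\in(0,1/4)$ there is $l_\delta$ with the following property. For every $f\in\mathcal F$ and every permutation $\pi$ of the $n$ windows, some $g\in(1+\delta)\mathcal F$ satisfies
$$\beta_l\big(\mathbf 1_\delta\cdot(\theta^n(g)-\pi\theta^n(f))\big)\le\delta\qquad\text{for all }l\ge l_\delta.$$

The class is *fully local* if the conditions hold uniformly over all integers $n\ge1$.

Condition (L2) allows $g$ to be repaired at coarse scales and near the ends of the windows. Convexity and symmetry are not required.

**Proposition 5.1.** *The classes* (a) *are local of order $s$. The classes* (b) *and* (c) *are fully local of order $s$.*

### 5.2. Minimax results

The key step is that, on a local class, the block oracle does as well as any estimator can guarantee.

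**Proposition 5.2.** *Let $\mathcal F$ be local of order $s$, and let $\eta>0$. For all sufficiently large $K$,*
$$\mathcal B_\sigma(f;n,m)\le R_\sigma(\mathcal F)+\eta v_\sigma$$
*for every $f\in\mathcal F$, every $\sigma>0$, every depth $m$ and every power of two $n$ such that*
$$Kn\le N_\sigma\le n2^m/K.\tag{3}$$
*If $\mathcal F$ is fully local, $n$ may be any integer satisfying* (3).

**Theorem 5.1.** *For every class $\mathcal F$ that is local of order $s$,*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2=R_\epsilon(\mathcal F)+o\big(\epsilon^{4s/(1+2s)}\big).$$

**Corollary 5.1.** *The estimator $\hat f$ is exactly minimax over every Besov body, Triebel–Lizorkin body, Sobolev ball, ball of bounded variation and Besov ball of Definition 5.1.*

*Proof.* For some $c>0$ and all $j$, each of these classes contains the functions $c\sum_k\pm2^{-j(s+1/2)}\psi_{jk}$. Independent random signs at a level with $2^j\asymp N_\epsilon$ give the usual bound $R_\epsilon(\mathcal F)\ge c'v_\epsilon$. Now apply Proposition 5.1 and Theorem 5.1. □

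In particular, $\hat f$ attains Pinsker's constant on the balls $\|D^sf\|_2\le Q$, although it works in a compactly supported wavelet basis.

**Theorem 5.2.** *For each class* (b) *or* (c), *the limit*
$$\lim_{\epsilon\to0}\epsilon^{-4s/(1+2s)}R_\epsilon(\mathcal F)$$
*exists and is finite. It is positive for the balls among these classes.*

**Remark 5.1.** The large value of $J$ serves only to make the second term of (1) negligible. If $s-(1/p-1/2)_+>s/(1+2s)$, the same proofs work with $2^J\asymp\epsilon^{-2}$. This includes bounded variation and all $p\ge2$. One draw of the estimator then requires little more than sorting $O(\epsilon^{-2})$ short vectors.

### 5.3. Rules that ignore the tree

An estimator is *level-by-level* if its estimate of each level depends only on the observations at that level. The horizontal block rules of Cai [5] and Cai and Zhou [6] are examples.

Call a level-by-level estimator *unstructured* if, on each level, it either acts term by term or commutes with all permutations of the level. This includes thresholding with any threshold chosen symmetrically from the data of the level, and Zhang's estimator [23].

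**Theorem 5.3.** *In each of the following cases there is $c>0$ such that, for all small $\epsilon$, every estimator of the stated kind has maximal risk at least $(1+c)R_\epsilon(\mathcal F)$.*

1. *$\mathcal F$ is the ball $\|D^sf\|_2\le Q$, and the estimator is level-by-level.*
2. *$\mathcal F$ is a Triebel–Lizorkin body with $p\ne q$ and $2/(1+2s)<p,q<\infty$, and the estimator is unstructured.*

For $p=q$ the body is a Besov body, on which term-by-term rules are exactly minimax [12]. Within the stated range, that theorem therefore holds for Triebel–Lizorkin bodies if and only if $p=q$. It fails, for instance, when $q=2$ and $1<p<\infty$, $p\ne2$, which are the bodies corresponding to $L_p$-Sobolev spaces.

## 6. Conclusions

The best treatment of a vertical block can be learned from the other blocks of the same signal. Doing so attains the exact minimax constant over all the classes considered, without knowledge of the class or of the seminorm that defines it. No estimator that treats the scales separately has this property. This gives a minimax reason for using vertical blocks, with no assumption that the signal has a tree structure.

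The results are asymptotic. The depth $m$ grows very slowly, and we make no claim about performance at practical sample sizes. The constants of Theorem 5.2 are shown to exist and to be attained, but are not evaluated. We do not know whether part 2 of Theorem 5.3 extends to all level-by-level estimators.

## 7. Appendix

The positive constants $C$ and $c$ may change between occurrences. They depend only on the wavelet and on the parameters of the class.

### 7.1. Proof of Proposition 3.1

By Jensen's inequality it suffices to treat a single draw. Fix the offset and a band, with true blocks $x_i$.

The arrays $U$ and $W$ are jointly Gaussian and uncorrelated, hence independent. Given $U$ and the lattices, step 3 projects $W$ orthogonally onto the arrays whose blocks are equal within each group. Let $\tilde U_i$ be the rounded blocks and $G$ the number of groups. For any map $T$, the array $(T(\tilde U_i))_i$ lies in the range of this projection. The conditional risk in the band is therefore at most
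$$\sum_i\|T(\tilde U_i)-x_i\|^2+(1+m^2)\epsilon^2\,2^mG.\tag{4}$$

Given $U_i$ and $\varrho$, a rounding error is uniform on $[-\epsilon\varrho/m,\epsilon\varrho/m]$. The product of $\varrho$ and an independent uniform variable on $[-1,1]$ is standard Gaussian, because it is distributed as one coordinate of a standard Gaussian vector in $\mathbb R^3$. Different positions use independent lattices. Hence $\tilde U_i\sim\mathcal N(x_i,\sigma^2\mathrm{Id})$. Taking expectations and the infimum over $T$ turns the first term of (4) into the ideal block risk.

It remains to count the groups. For blocks of $U$ with all entries in $[-2J\epsilon,2J\epsilon]$, each position has at most $2Jm/\varrho+2$ possible rounded values. Since $\mathbb E\varrho^{-1}=\sqrt{2/\pi}<1$, these blocks form at most $(4mJ)^{2^m-1}$ groups in expectation, in each of at most $J$ bands.

Any other block contains an index with $|\theta_{jk}|>J\epsilon$ or $|U_{jk}-\theta_{jk}|>J\epsilon$. The expected total number of indices of the second kind is at most $2^{J+1}e^{-J^2/4}\le1$. Sum over the bands, add $\epsilon^2$ for $\hat\alpha$, and use $J(4mJ)^{2^m-1}+2\le(4mJ)^{2^m}$. Averaging over the offset gives (1). □

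### 7.2. Proof of Proposition 5.1

**Classes (a).** Either norm dominates every $\beta_j(\theta)$, which gives (L1). For $n=2^{j_0}$, obtain $g$ by deleting the levels $j<j_0$ and permuting the blocks. Deletion does not increase either norm, and the permutation then preserves it. This gives (L2) with zero error.

**Classes (b).** Put
$$\Psi(y)=\Gamma(s)^{-1}\int_0^\infty t^{s-1}\psi(y+t)\,dt.$$
This function is continuous. The vanishing moments and Taylor's formula give $|\Psi(y)|\le C(1+|y|)^{s-1-V}$. Its Fourier transform is $(-i\omega)^{-s}\hat\psi(\omega)$. Thus, with $u=D^sf$,
$$\nu^{s+1/2}\theta^n_{lk}(f)=\int_{\mathbb R}u\Big(\frac{k+y}{\nu}\Big)\Psi(y)\,dy.\tag{5}$$
For any $w\ge0$, Hölder's inequality gives
$$\Big(\frac1\nu\sum_{k<\nu}\Big(\int\Big|u\Big(\frac{k+y}\nu\Big)\Big|w(y)\,dy\Big)^p\Big)^{1/p}\le\|u\|_p\,\sup_y\sum_{k\in\mathbb Z}w(y-k).\tag{6}$$
The choice $w=|\Psi|$ proves (L1).

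Define $g\in\mathcal F$ by letting $D^sg$ be $u$ with its windows permuted by $\pi$. At an interior index, the integrands in (5) for $\theta^n(g)$ and for $\pi\theta^n(f)$ agree on $|y|<\delta2^l$. Apply (6) to both with $w=|\Psi|\mathbf 1\{|y|\ge\delta2^l\}$. The error in (L2) is then at most $C(\delta2^l)^{s-V}$, which is below $\delta$ for large $l$. The same argument applies to measures, with total variation in place of $\|u\|_1$.

**Classes (c).** Let $P_n$ be the projection onto $\mathcal V_n$. Write $\beta_l=\beta_l(\theta^n(f))$ for $l\ge0$, and $\beta_{-1}=n^{s-d-r}\|(P_nf)^{(d+r)}\|_p$.

The functionals $\theta^n_{lk}(f)$ and $(P_nf)^{(d+r)}(x)$ have compactly supported kernels that annihilate polynomials of degree less than $d+r$. Taylor's formula and the equivalence of moduli with $K$-functionals [9, Chapter 6] give the standard estimate
$$\beta_l\le C\nu^s\omega_{d+r}(f,1/\nu)_p\le C\nu^{s-d}\omega_r(f^{(d)},1/\nu)_p\qquad(l\ge-1).$$
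The two versions of $|f|$ are equivalent [9, Chapter 2]. So for either version, uniformly in $n$ and $f\in\mathcal F$,
$$\|(\beta_l)_{l\ge-1}\|_{\ell_q}\le C.\tag{7}$$
This proves (L1).

For (L2), let $L$ be a large integer, depending on $\delta$, and set
$$w_l=\min\{1,(l/L^2-1)_+\},\qquad\chi(y)=\min\{1,(2\operatorname{dist}(y,\mathbb Z)/\delta-1)_+\}.$$
Let $g_0=\sum_{l,k}w_l\chi(k2^{-l})\theta^n_{lk}(f)\psi^n_{lk}$, and let $g$ be $g_0$ with its blocks permuted by $\pi$. The error in (L2) vanishes for $l\ge2L^2$. We must show that $|g|\le(1+\delta)Q$.

For $t>0$, put $A_th=\Delta_t^rh^{(d)}$, and define $l_t\in\mathbb Z$ by $1/2<n2^{l_t}t\le1$. Let $\kappa=\min(s-d,d+r-s)$. Smoothness and compact support give, for any array $x$,
$$\Big\|\sum_k|x_{lk}|\,|A_t\psi^n_{lk}|\Big\|_p\le C\nu^{d-s}\min\{1,(\nu t)^r\}\beta_l(x)\le Ct^{s-d}2^{-\kappa|l-l_t|}\beta_l(x).\tag{8}$$
When $l_t\ge0$, the last bound also holds for $\|A_tP_nf\|_p$, with $l=-1$ and $\beta_{-1}$ in place of $\beta_l(x)$.

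A superscript $t$ will denote restriction to the levels $|l-l_t|\le L$. If $l_t+L\le L^2$, then $g^t=0$. Otherwise these levels all exceed $L^2-2L$, and on the support of $A_t\psi^n_{lk}$ we have, modulo $n$,
$$|nx-k2^{-l}|\le C2^{2L-L^2}.$$
For large $L$ this has two consequences. First, every term with $\chi(k2^{-l})\ne0$ is supported in its own window, so $\|A_tg^t\|_p=\|A_tg_0^t\|_p$. Second, on the support of each term,
$$|w_l\chi(k2^{-l})-w_{l_t}\chi(nx)|\le2/L.$$

Thus $A_tg_0^t$ equals $w_{l_t}\chi(n\,\cdot)A_tf^t$ up to an error bounded by $2/L$ times the sum of the bounds (8). The levels $|l-l_t|>L$ of $f$ and $g$ are bounded by (8) directly. Since $0\le w_{l_t}\chi\le1$, we obtain in both cases
$$\|A_tg\|_p\le\|A_tf\|_p+\frac CL\,t^{s-d}\sum_{l\ge-1}2^{-\kappa|l-l_t|/2}\beta_l.$$
The last term is nondecreasing in $t$ up to a constant factor, so the same inequality holds for the moduli. Young's inequality and (7) give $|g|\le Q+C/L$. This is at most $(1+\delta)Q$ for large $L$. □

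### 7.3. Proof of the minimax results

Let $\mathcal F$ be local of order $s$. Since $\beta_l$ is nondecreasing in $p$, we may assume $p\le2$. Note that $\mu:=p(s+1/2)>1$.

#### 7.3.1. Technical lemmas

For a random element $Z$ of a Hilbert space, let $M_\tau(Z)$ be the Bayes risk for estimating $Z$ from $Z+\tau\xi$. When $Z$ takes finitely many values, let $I_\tau(Z)$ be the mutual information between $Z$ and $Z+\tau\xi$. The identity of Guo, Shamai and Verdú [15, Theorem 2] states that
$$I_\tau(Z)=\frac12\int_0^{\tau^{-2}}M_{t^{-1/2}}(Z)\,dt.\tag{9}$$
As $M_\tau$ is nondecreasing in $\tau$, the information is a concave nondecreasing function of $\tau^{-2}$, and $M_\tau\le2\tau^2I_\tau$. Also, for $\sigma<\tau$,
$$M_\sigma(Z)\le\frac{2\,(I_\sigma(Z)-I_\tau(Z))}{\sigma^{-2}-\tau^{-2}}\le M_\tau(Z).\tag{10}$$

We use three standard facts from [7]: data processing, the capacity bound for the Gaussian channel, and subadditivity of information over channels with independent noises. By the last of these, $I_\tau(Z)$ is at most the sum of the informations of the components of $Z$ in any orthogonal decomposition.

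**Lemma 7.1.** *For jointly distributed, finitely valued $Z$ and $Z'$,*
$$\big|\sqrt{I_\tau(Z)}-\sqrt{I_\tau(Z')}\big|\le\sqrt{I_\tau(Z-Z')}.$$

*Proof.* Observe $Z'$ and $Z-Z'$ with independent noises of variances $a\tau^2$ and $(1-a)\tau^2$, and add the two observations. Data processing, subadditivity and concavity give
$$I_\tau(Z)\le I_{\tau\sqrt a}(Z')+I_{\tau\sqrt{1-a}}(Z-Z')\le\frac{I_\tau(Z')}a+\frac{I_\tau(Z-Z')}{1-a}.$$
Minimize over $a\in(0,1)$, then exchange $Z$ and $Z'$. □

**Lemma 7.2.** *Let $(Z_k)_{k<\nu}$ be one level of a finitely valued random array. Suppose that $\beta_l(Z)\le b\le3B$, and that the level vanishes outside a fixed set of at most $\kappa\nu$ indices, where $\kappa\le1$. Then, for every $\sigma>0$ and with $N=N_\sigma$,*
$$\sum_k\big(I_\sigma(Z_k)+\sigma^{-2}M_\sigma(Z_k)\big)\le CN(\kappa b)^c\min(\nu/N,N/\nu)^c.$$

*Proof.* Let $Z$ be a real random variable, $x=\mathbb E|Z/\sigma|^p$, and $0<\gamma<1$. We first show that
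$$M_\sigma(Z)\le C_\gamma\sigma^2x^\gamma.\tag{11}$$
For $x\ge1$, use $M_\sigma\le\sigma^2$. For $0<x<1$, use soft thresholding at $\lambda\sigma$ with $\lambda^2=2\log(1/x)$. At unit noise its risk at $z$ is at most $e^{-\lambda^2/2}+\min(z^2,1+\lambda^2)$, see [11]. Its Bayes risk is therefore at most $\sigma^2x\,(1+(1+\lambda^2)^{1-p/2})$, which proves (11). Inserting (11) into (9) gives $I_\sigma(Z)\le C_\gamma x^\gamma$ as well.

For the given level, $\sum_k\mathbb E|Z_k/\sigma|^p\le\nu b^p(N/\nu)^\mu$. By Hölder's inequality, the sum in the lemma is at most
$$C_\gamma\kappa^{1-\gamma}b^{p\gamma}N(N/\nu)^{\mu\gamma-1}.$$
Take a fixed $\gamma\in(1/\mu,1)$ when $\nu\ge N$, and a fixed $\gamma\in(0,1/\mu)$ otherwise. □

We record two consequences. Summing over the dyadic levels shows that any finitely valued random $g\in2\mathcal F$ satisfies
$$I_\tau(g)\le CN_\tau\qquad(\tau>0).\tag{12}$$
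Next, apply the lemma to a uniformly random rearrangement of one level of $f\in\mathcal F$. The best common scalar rule on that level then has total risk at most
$$Cv_\sigma\min(\nu/N_\sigma,N_\sigma/\nu)^c.\tag{13}$$
In particular, $\mathcal B_\sigma(f;n,m)\le Cv_\sigma$.

**Lemma 7.3.** *Let $g\in2\mathcal F$ be random and finitely valued. If $P$ is an orthogonal projection of rank $n\le N_\sigma$, then $I_\sigma(Pg)\le Cn\log(eN_\sigma/n)$.*

*Proof.* Choose $\tau$ with $N_\tau=n$, and reveal an additional observation of $g$ with independent noise of level $\tau$. The chain rule, the capacity bound and Jensen's inequality give
$$I_\sigma(Pg)\le I_\tau(g)+\frac n2\log\Big(1+\frac{M_\tau(g)}{n\sigma^2}\Big).$$
By (12), $I_\tau(g)\le Cn$ and $M_\tau(g)\le Cn\tau^2$. Finally, $\tau^2/\sigma^2=(N_\sigma/n)^{1+2s}$. □

The last lemma compares random permutations with independent sampling, a classical theme in compound decision theory (see Greenshtein and Ritov [14]). We need a bound that does not depend on the dimension.

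**Lemma 7.4.** *Let $X=(X_1,\dots,X_n)$ be a uniformly random rearrangement of $n$ vectors that take $h$ distinct values. For all $\tau>0$,*
$$0\le nI_\tau(X_1)-I_\tau(X)\le\min\{n,\,h\log(n+1)\}.$$

*Proof.* The difference is the Kullback–Leibler divergence of the law of $X+\tau\xi$ from the product of its $n$ marginals. By data processing, it is at most the corresponding divergence for $X$. That divergence is $-\log P_0$, where $P_0$ is the probability that $n$ independent copies of $X_1$ form a rearrangement of the given vectors. We have $P_0\ge n!/n^n\ge e^{-n}$. The method of types [7, Section 11.1] also gives $P_0\ge(n+1)^{-h}$. □

#### 7.3.2. Proof of Proposition 5.2

Write $N=N_\sigma$. Fix $\delta$, and assume without loss of generality that $2^{-l_\delta}\le\delta$ and that $c\le1$ in Lemma 7.2.

Let $\pi$ be a uniformly random permutation, and let $g=g_\pi$ be given by (L2). Let $X$ be the function with coefficients $\pi\theta^n(f)$ on the levels $l<m$ and no other component. If $X_1$ denotes one of its blocks, then
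$$\mathcal B_\sigma(f;n,m)=nM_\sigma(X_1).$$

We bound $I_\sigma(g-X)$ by splitting $g-X$ into four orthogonal parts and using (3).

- The component in $\mathcal V_n$ is that of $g$. By Lemma 7.3 it contributes at most $CNK^{-1}\log(eK)$.
- The levels $l<l_\delta$ and $l\ge m$ contribute at most $CN(2^{l_\delta}/K)^c$, by Lemma 7.2 with $b=3B$.
- The interior indices of the remaining levels contribute at most $CN\delta^c$, by (L2) and Lemma 7.2 with $b=\delta$.
- The other indices of those levels form a proportion at most $3\delta$. They contribute at most $CN\delta^c$, by Lemma 7.2 with $\kappa=3\delta$.

Hence $I_\sigma(g-X)\le C\delta^cN$ and $n\le\delta N$, once $K$ is large in terms of $\delta$. Lemmas 7.1 and 7.4 and the bound (12) now give
$$|I_\tau(g)-nI_\tau(X_1)|\le C\delta^{c/2}N\qquad\text{for all }\tau\ge\sigma.$$

Take $\tau=(1+u)\sigma$ with $u=\delta^{c/4}$. Then $\sigma^{-2}-\tau^{-2}\ge u/(2\sigma^2)$. Apply the left inequality of (10) to $X_1$ and the right one to $g$:
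$$nM_\sigma(X_1)\le M_\tau(g)+C\delta^{c/2}u^{-1}N\sigma^2=M_\tau(g)+Cuv_\sigma.$$
The law of $g$ is a prior on $(1+u)\mathcal F$, because $u\ge\delta$. So (2) gives $M_\tau(g)\le(1+u)^2R_\sigma(\mathcal F)$. Divide by $(1+u)^2$ and use $\mathcal B_\sigma(f;n,m)\le Cv_\sigma$ to get
$$\mathcal B_\sigma(f;n,m)\le R_\sigma(\mathcal F)+Cuv_\sigma.$$
It remains to choose $\delta$ so that $Cu\le\eta$. □

#### 7.3.3. Proof of Theorem 5.1

We first show that the last two terms of (1) are $o(v_\epsilon)$, uniformly on $\mathcal F$. By (L1) and $p\le2$,
$$\sum_{j\ge J}\sum_k\theta_{jk}^2\le C2^{-2J(s+1/2-1/p)},$$
which is smaller than every power of $\epsilon$. Since $\mu>1$, Markov's inequality gives
$$\#\{|\theta_{jk}|>J\epsilon\}\le\sum_j2^j\min\Big\{1,\frac{B^p2^{-j\mu}}{(J\epsilon)^p}\Big\}\le CN_\epsilon J^{-2/(1+2s)}.$$
Moreover, $m^22^m=J^{o(1)}$ and $(4mJ)^{2^m}=\epsilon^{-o(1)}$. Therefore
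$$\mathbb E\|\hat f-f\|_2^2\le\mathcal B^*_\sigma(f)+o(v_\epsilon),\qquad\sigma/\epsilon\to1.\tag{14}$$

Fix $K\ge2$. For small $\epsilon$, the band containing the level $\lfloor\log_2N_\sigma\rfloor$ has depth $m$. Its number $n$ of blocks satisfies (3) for all but at most $2\log_2K+2$ of the $m$ offsets. For an offset satisfying (3), the other bands contribute at most $CK^{-c}v_\sigma$, by (13). For any offset, all the bands together contribute at most $Cv_\sigma$. Since $m\to\infty$, we obtain, uniformly on $\mathcal F$,
$$\mathbb E\|\hat f-f\|_2^2\le\max_n\mathcal B_\sigma(f;n,m)+(CK^{-c}+o(1))v_\epsilon,\tag{15}$$
where $n$ ranges over the powers of two satisfying (3).

In particular $R_\epsilon(\mathcal F)\le Cv_\epsilon$. Then (2) gives $R_\sigma(\mathcal F)\le R_\epsilon(\mathcal F)+o(v_\epsilon)$. By Proposition 5.2, the right side of (15) is at most
$$R_\epsilon(\mathcal F)+(\eta+CK^{-c}+o(1))v_\epsilon.$$
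Here $\eta$ is arbitrary and $K$ may be arbitrarily large. The reverse inequality holds by the definition of $R_\epsilon$. □

#### 7.3.4. Proof of Theorem 5.2

Let $\Lambda=\limsup R_\epsilon(\mathcal F)/v_\epsilon$, which is finite by (15). Fix $\eta>0$ and take $K$ large. By (15), there are $f\in\mathcal F$ and $\sigma,n,m$ satisfying (3) such that $\mathcal B_\sigma(f;n,m)\ge(\Lambda-\eta)v_\sigma$.

For an integer $b\ge1$, put $f_b(x)=b^{-s}f(bx)$ and $\sigma_b=b^{-s-1/2}\sigma$. Each class (b) or (c) contains $f_b$ whenever it contains $f$. The blocks of $\theta^{bn}(f_b)$ are those of $\theta^n(f)$, multiplied by $b^{-s-1/2}$ and repeated $b$ times. Hence
$$\mathcal B_{\sigma_b}(f_b;bn,m)=b^{-2s}\mathcal B_\sigma(f;n,m)\ge(\Lambda-\eta)v_{\sigma_b}.$$

Condition (3) still holds, because $N_{\sigma_b}=bN_\sigma$. As the class is fully local, Proposition 5.2 gives $R_{\sigma_b}(\mathcal F)\ge(\Lambda-2\eta)v_{\sigma_b}$ for every $b$. The minimax risk is monotone in the noise level and $\sigma_{b+1}/\sigma_b\to1$. Thus $\liminf R_\epsilon(\mathcal F)/v_\epsilon\ge\Lambda-2\eta$. Positivity was shown in the proof of Corollary 5.1. □

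### 7.4. Proof of Theorem 5.3

By scaling, take $Q=1$. Write $N=N_\epsilon$.

#### 7.4.1. The Sobolev ball

Fix $\delta\in(0,1/2)$. We use Pinsker's weights [18], $w(\omega)=(1-|\omega/\Omega|^s)_+$ for integers $\omega\ne0$, with $w(0)=0$. Let $f$ be the real stationary Gaussian process whose Fourier coefficients have variances $\epsilon^2w/(1-w)$. Choose $\Omega$ so that $\mathbb E\|D^sf\|_2^2=1-\delta$. Then $\Omega\asymp N$, uniformly in $\delta$.

The posterior mean is $AY$, where $A$ is the Fourier multiplier $w$. The Bayes risk is $\epsilon^2\sum w$. On $\sqrt{1-\delta}\,\mathcal F$, the squared bias of $AY$ is at most $(1-\delta)(2\pi\Omega)^{-2s}=\epsilon^2\sum w(1-w)$, and its variance is $\epsilon^2\sum w^2$. Consequently
$$\epsilon^2\sum w\ge R_\epsilon(\sqrt{1-\delta}\,\mathcal F)\ge(1-\delta)R_\epsilon(\mathcal F).$$

Let $\tilde f$ be level-by-level. Set its mean to zero and project each level $j$ onto the ball of radius $B2^{-js}$. By (L1) this does not increase the risk on $\mathcal F$, and it makes $\|\tilde f\|_2$ bounded. The variable $\|D^sf\|_2^2$ is a weighted sum of independent chi-squares with weights $O(1/N)$. By Bernstein's inequality, $\mathbb P(f\notin\mathcal F)\le e^{-c\delta^2N}$. Cauchy–Schwarz then gives, with the expectation on the right taken under the prior,
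$$\sup_{\mathcal F}\mathbb E\|\tilde f-f\|_2^2\ge(1-\delta)R_\epsilon(\mathcal F)+\mathbb E\|\tilde f-AY\|_2^2-o(v_\epsilon).$$

Let $\Pi_j$ be the projection onto level $j$. Given $f$ and the observations at that level, $\Pi_j\tilde f$ is fixed and the remaining noise is white. Therefore
$$\mathbb E\|\tilde f-AY\|_2^2\ge\epsilon^2\sum_k\|(\mathrm{Id}-\Pi_j)A\psi_{jk}\|_2^2.$$
We have $\|\Pi_jh\|_2\le C_02^{-j}\|h'\|_2$ for smooth $h$, and $A\psi_{jk}$ has frequencies at most $\Omega$. Take the least $j$ with $2^j\ge4\pi C_0\Omega$. Each summand is then at least
$$\tfrac34\|A\psi_{jk}\|_2^2=\tfrac34\,2^{-j}\sum_\omega w(\omega)^2|\hat\psi(2\pi\omega2^{-j})|^2.$$

This Riemann sum is bounded away from zero, because $\hat\psi$ is analytic and so vanishes on no interval. Hence $\mathbb E\|\tilde f-AY\|_2^2\ge cv_\epsilon$, with $c$ independent of $\delta$. Since $R_\epsilon(\mathcal F)\le Cv_\epsilon$, a small $\delta$ completes the proof. □

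#### 7.4.2. Triebel–Lizorkin bodies

We will show that if unstructured rules were exactly minimax, a worst signal would have asymptotically independent coefficients along a random branch. A small dependence between two levels then lowers its norm without changing its difficulty for those rules, which is a contradiction.

*Continuity of Bayes risks.* Let $Z$ be a finite-dimensional random vector, let $\varphi$ be the standard Gaussian density, and let $h$ be the density of $Z+\xi$. The Bayes rule for $Z_i$ is $y_i+\partial_i\log h(y)$, and its risk is $1-\int(\partial_ih)^2/h$.

This risk is continuous under weak convergence of the law of $Z$ (compare Wu and Verdú [22]). Indeed, the integrand converges pointwise. It is dominated by $\mathbb E[(y_i-Z_i)^2\varphi(y-Z)]$, which also converges pointwise and has integral one, so generalized dominated convergence applies.

*A variational problem.* For a random sequence $Z=(Z_i)_{i\in\mathbb Z}$, define
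$$H(Z)=\mathbb E\Big(\sum_i\big(2^{i(s+1/2)}|Z_i|\big)^q\Big)^{p/q},\qquad S(\gamma)=\sup_{H(Z)\le\gamma}\sum_i2^iM_1(Z_i).$$
By (11), used with the exponent $\min(p,2)$, we have $2^iM_1(Z_i)\le C_\gamma2^{-c|i|}$ whenever $H(Z)\le\gamma$. So $S$ is finite. It is concave, since $H$ is linear and $M_1$ is concave in the law. It is unbounded, as a single random sign at a large index shows. Hence $S$ is strictly increasing and locally Lipschitz on $(0,\infty)$.

Put $j^*=\lfloor\log_2N\rfloor$ and $\gamma_\epsilon=(N2^{-j^*})^{p(s+1/2)}$. To an array $\theta$ attach its *branch sequence*
$$Z_i=\epsilon^{-1}\theta_{j^*+i,\lfloor2^{j^*+i}x\rfloor},\qquad x\text{ uniform on }[0,1),$$
with $Z_i=0$ for $i<-j^*$. Then $\theta$ belongs to the body if and only if $H(Z)\le\gamma_\epsilon$.

Suppose that the assertion fails. Then, along a sequence $\epsilon\to0$, unstructured estimators are exactly minimax. Passing to a subsequence, we may assume that $\gamma_\epsilon\to\gamma\ge1$ and $R_\epsilon(\mathcal F)/(2^{j^*}\epsilon^2)\to\ell<\infty$.

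*Step 1: $\ell\ge S(\gamma)$.* By truncation, rounding towards zero and continuity, $S(\gamma)$ is approached by sequences $Z$ with $H(Z)<\gamma$, finitely many nonzero coordinates and finitely many values. Fix such a $Z$, with first nonzero index $i_0$.

Assign a value $z$ of $Z$ to each subtree rooted at level $j^*+i_0$, in proportions tending to the law of $Z$. In that subtree, set all coefficients of level $j^*+i$ equal to $\epsilon z_i$. For small $\epsilon$, this array and all its rearrangements by permutations of the subtrees belong to $\mathcal F$.

Average the risk over those permutations, and consider the level $j=j^*+i$. A term-by-term rule has average risk at least $2^j\epsilon^2(M_1(Z_i)-o(1))$.

A rule commuting with permutations has the same risk at every rearrangement of the level. Its risk is therefore at least $M_\epsilon(X)$, where $X$ is a uniformly random rearrangement. For fixed $t<1$, (10) and Lemma 7.4 give
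$$M_\epsilon(X)\ge2^jM_{t\epsilon}(X_1)-O(j\epsilon^2).$$
Letting $\epsilon\to0$ and then $t\to1$ yields the same lower bound as before. Summing over $i$ proves that $\ell\ge S(\gamma)$.

*Step 2: some maximizer has independent coordinates.* Choose $f_\epsilon\in\mathcal F$ at which the risk of $\hat f$ is at least $R_\epsilon(\mathcal F)-o(v_\epsilon)$. The coordinates of its branch sequence have bounded $p$-th moments. Along a subsequence, the finite-dimensional laws therefore converge to those of some $Z$. Fatou's lemma gives $H(Z)\le\gamma$.

Fix a finite set $F\subset\mathbb Z$. For all but $o(m)$ offsets, the levels $j^*+F$ lie in one band. On these levels use the following block rule. Apply the Bayes rule of the branch sequence to the observations along each branch, and estimate a node by averaging over the branches through it. On the other levels use the best scalar rules.

Let $M(i\mid F)$ be the Bayes risk for $Z_i$ given $(Z_{i'}+\xi_{i'})_{i'\in F}$. By (14), Jensen's inequality, continuity and (13),
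$$\ell\le\sum_{i\in F}2^iM(i\mid F)+\sum_{i\notin F}2^iM_1(Z_i)\le\sum_i2^iM_1(Z_i)\le S(\gamma).$$
By Step 1, these are all equalities. Thus $Z$ is a maximizer, and the Bayes rule for each $Z_i$, $i\in F$, uses only its own observation.

It follows that each $\partial_i\log h$ depends only on $y_i$, so $h$ is a product density. Dividing characteristic functions by that of the noise shows that the $Z_i$, $i\in F$, are independent. As $F$ was arbitrary, all the $Z_i$ are independent.

*Step 3: two of the $|Z_i|$ are not constant.* If $|Z_i|=a$ almost surely, the rule $a\operatorname{sign}(y)$ gives
$$M_1(Z_i)\le4a^2\,\mathbb P(\xi>a)\le4a\varphi(a)\le4\varphi(1)<0.97.$$
Replace $Z_i$ by a fixed bounded variable with Bayes risk at least $0.99$, such as a suitably truncated Gaussian of large variance. The objective increases by at least $0.02\cdot2^i$.

Let $r=\min(p,q)$. The replacement increases $H^{r/p}$ by at most $C2^{ir(s+1/2)}$. This follows from subadditivity of $t^{p/q}$ if $p<q$, and from Minkowski's inequality if $p>q$. Since $S$ is locally Lipschitz, for $i\le0$ we get
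$$0.02\cdot2^i\le C2^{ir(s+1/2)}.$$
As $r(s+1/2)>1$, this is false for all sufficiently negative $i$.

*Step 4: contradiction.* Choose $i\ne i'$ and thresholds such that the events $\{|Z_i|>a\}$ and $\{|Z_{i'}|>a'\}$ both have probability in $(0,1)$. Let $e$ and $e'$ be their centred indicators. By independence, multiplying the law of $Z$ by the density $1\pm ee'$ preserves every one-dimensional marginal, and hence the objective. It changes $H$ by
$$\pm\,\mathbb E\Big[ee'\Big(\sum_b\big(2^{b(s+1/2)}|Z_b|\big)^q\Big)^{p/q}\Big].$$

The expectation is a positive multiple of an average of mixed second differences of $t\mapsto t^{p/q}$, with strictly positive increments. It is nonzero, because this function is strictly convex or strictly concave when $p\ne q$. One choice of sign therefore gives a sequence with objective $S(\gamma)$ and $H<\gamma$. This contradicts the strict monotonicity of $S$. □
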